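# How Many Unitary Layers Does a Solvable Group Need? Fitting Length at Logarithmic Precision, One at Polylogarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of Mamba and adaptive unitary (AUSSM) layers recognize every solvable regular language, by a construction that spends one unitary layer per cyclic factor. We ask how many unitary layers are necessary. We consider networks of arbitrary fixed size that are correct, robustly to rounding, on all inputs of length at most $T$. If the syntactic monoid is a solvable group $G$, the answer at $O(\log T)$ bits of precision is exactly the Fitting length of $G$. The lower bound is unconditional, covers the standard activations, and allows any constant number of Mamba layers and weights that depend on $T$. With more bits the hierarchy collapses. Using weights that depend on $T$, a Mamba stack followed by a single unitary channel recognizes every solvable group language with $(\log T)^{O(1)}$ bits, and every solvable regular language with $T^{O(1)}$ bits. Our constructions use polynomial gates, no normalization, and rotation angles that grow with $T$.

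## 1 Introduction

State space models (SSMs) with nonnegative gates, such as Mamba [2], cannot count modulo an integer at finite precision [3, 4]. Karuvally et al. [1] address this with the AUSSM, a layer that rotates its complex state through an input-dependent angle. They prove that interleaving the two kinds of layer captures all solvable regular languages at logarithmic precision, and they leave open how the blocks are best combined.

Their proof follows a Krohn–Rhodes cascade and uses a new AUSSM layer for every cyclic factor. At finite precision, Shakerinava et al. [5] show that the number of diagonal layers needed to track a group is its derived length. Logarithmic precision is a different setting. Mamba layers can then hold large integers, and rotations can reduce those integers modulo a constant. So Mamba layers might replace most of the rotations.

In this work, we determine how far that replacement can go for groups. Let $h(G)$ be the *Fitting length* of $G$, the least length of a normal series with nilpotent factors. For fixed-size networks with standard activations (Section 2), whose weights may depend on $T$, we prove the following.

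| Bits of precision | Language | AUSSM layers needed |
|---|---|---|
| $O(\log T)$ | syntactic monoid a solvable group $G$ | exactly $h(G)$ |
| $(\log T)^{O(1)}$ | syntactic monoid a solvable group $G\neq1$ | exactly 1 |
| $T^{O(1)}$ | solvable and not star-free | exactly 1 |

For example, the $n\times n$ unitriangular matrices over $\mathbb F_2$ have derived length $\lceil\log_2 n\rceil$, yet one AUSSM layer suffices at logarithmic precision. The group $S_4$ needs three, however many Mamba layers are added and wherever they are placed. At polylogarithmic precision it needs only one. Appendix A discusses earlier work and the origins of our techniques.

## 2 Background and Model

A regular language is *solvable* if every subgroup of its syntactic monoid is solvable. We call it a *$G$-language* if that monoid is the group $G$.

For a finite group $K$, let $K_\infty$ be the last term of its lower central series. This is the smallest normal subgroup with nilpotent quotient. Put $G_0=G$ and $G_{j+1}=(G_j)_\infty$. Each $G_j$ is normal in $G$, and $h(G)$ is the least $j$ with $G_j=1$.

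In a *cascade*, each component automaton is updated according to the current letter and the previous states of the earlier components. A *counter* adds an element of $\mathbb Z/p$ to its state, for a prime $p$. A *flip-flop* keeps or overwrites one bit.

**Fact 1** ([10, 11]). *Every solvable language is recognized by a cascade of counters and flip-flops. For a $G$-language with $G$ solvable, counters suffice.*

Write $\binom uv$ for the number of occurrences of $v$ as a subsequence of $u$.

**Fact 2** ([11, 12]). *For each finite nilpotent group $K$ there are $d,n$ such that the product of a word $u\in K^*$ is determined by the numbers $\binom uv \bmod n$ with $|v|\le d$.*

The formal model of [1] permits arbitrary smooth maps inside a block. To count rotations we must restrict these maps, since otherwise a Mamba block could contain a cosine.

Call an activation $\chi:\mathbb R\to\mathbb R$ *admissible* if it is Lipschitz and, on each open half-line, extends holomorphically to the surrounding sector $|\mathrm{Im}\,z|<|\mathrm{Re}\,z|$ with $|\chi(z)|=O(1+|z|)$. The *standard* activations are ReLU, sigmoid, SiLU, softplus, $e^{-|x|}$ and $(1+|x|)^{-1/2}$. All of them are admissible. We fix a finite set of admissible activations.

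**Definition 1** (Network). A network is an acyclic list of nodes. Each node has a value, its *signal*, after every prefix of the input. The nodes are:

- constants, and indicators of the current letter;
- sums, products and activations of earlier signals;
- delays $s_{t-1}$ of an earlier signal $s$;
- *Mamba channels* $x_t=a_tx_{t-1}+b_t$, whose gate $a_t$ lies in $[0,1]$ on all inputs considered;
- *AUSSM channels* $z_t=e^{2\pi i\theta_t}z_{t-1}+b_t+ib'_t$, which supply the signals $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$.

Here $a,b,b',\theta$ are earlier signals, and initial values are constants. The *size* is the number of nodes. The *number of AUSSM layers* is the largest number of AUSSM channels on a directed path.

These nodes express the projections, short convolutions, gating, skip connections and exponential decays of both kinds of block. They also express RMSNorm with a variance floor.

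**Definition 2** (Precision). Let $P\ge\log_2T$. A network *recognizes $L$ up to length $T$ at precision $P$* if its constants have absolute value at most $2^P$ and, for all $|w|\le T$, its output signal is at least $2^{-P}$ when $w\in L$ and at most $-2^{-P}$ otherwise.

The next lemma shows that such a network runs correctly with $O(P)$-bit numbers, whatever the rounding rule.

**Lemma 1.** *For fixed size, all signals are bounded by $2^{O(P)}$. Errors of at most $\delta$ in each operation change each signal by at most $2^{O(P)}\delta$, provided this bound is below $1/T$.*

*Proof.* Use induction over the nodes. Pointwise operations are $2^{O(P)}$-Lipschitz on the relevant range. A channel adds up at most $T\le2^P$ inputs or errors, and its perturbed multipliers have modulus at most $1+O(1/T)$. ∎

## 3 Expressivity at Logarithmic Precision

*How much of a group can one layer of rotations handle?* With help from Mamba channels, it can handle a whole nilpotent quotient.

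**Lemma 2.** *If $G$ is solvable, every $G$-language is recognized at precision $O(\log T)$, for all $T$, by a single network with $h(G)$ AUSSM layers.*

*Proof.* Let $\sigma_t\in G$ be the image of the $t$-th letter, and put $g_t=\sigma_1\cdots\sigma_t$. We show that $j$ AUSSM layers compute the indicators of the coset $G_jg_t$. The case $j=0$ is trivial.

Fix coset representatives for $G_j$, with $1$ representing $G_j$, and let $r_t$ represent $G_jg_t$. Then $u_t=r_{t-1}\sigma_tr_t^{-1}$ lies in $G_j$, and $g_t=u_1\cdots u_t\,r_t$. The indicators of $u_t$ are polynomials in available signals and their delays.

By Fact 2, the product $u_1\cdots u_t$ modulo $G_{j+1}$ is determined by finitely many subsequence counts modulo some $n$. Each count is a Mamba channel with gate 1, because
$$\binom{u_{\le t}}{vg}=\binom{u_{<t}}{vg}+[u_t=g]\binom{u_{<t}}{v}.$$
Feed its increment, divided by $n$, to an AUSSM channel as $\theta_t$, with $z_0=1$ and no additive input. These channels form one new layer and hold the required residues as roots of unity. They take finitely many values, so polynomial interpolation gives the indicators of $G_{j+1}g_t$. ∎

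**Lemma 3.** *Let $L$ be a $G$-language with $G_r\ne1$. For all $S$ and $C$, and all sufficiently large $T$, no network of size $S$ with at most $r$ AUSSM layers recognizes $L$ up to length $T$ at precision $C\log_2T$.*

*Proof sketch.* We restrict the input to concatenations of chosen blocks, one block per group element, and process the nodes in order. The invariant is that all signals so far are close to linear functions of a unitriangular linear system of bounded dimension.

Such a system is reversible and has only $O(\log T)$ bits of entropy. This yields a long window in which the choice of blocks barely changes the relative size of any given linear function. In that window, activations and slow decays can be expanded to constant order. Fast decays can be made to forget by padding the blocks. Neither step shrinks the group.

Before an AUSSM layer, we find new blocks that all move the linear system to the same state and still represent every element of the next subgroup $G_{j+1}$. After $r$ layers the output has constant sign on a whole coset of $G_r$. Appendix B gives the complete proof. ∎

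Lemmas 2 and 3 give our first main result.

**Theorem 1.** *Let $L$ be a $G$-language with $G$ solvable. Among networks of bounded size with admissible activations that recognize $L$ up to length $T$ at precision $O(\log T)$, as $T\to\infty$, the least number of AUSSM layers is $h(G)$. This holds whether or not the weights may depend on $T$.*

If $G$ is not solvable, Lemma 3 applies for every $r$.

## 4 Collapsing the Rotations at Higher Precision

*Does the hierarchy survive when more bits are available?* It does not. A slow decay
$$(1-X)^c=1-cX+\tbinom c2X^2-\cdots$$
stores the binomial coefficients of $c$ in its digits when $X$ is tiny. At $X=2$ the same polynomial gives the parity of $c$. We run the whole cascade at tiny parameter values and let one final phase recover its value at the intended parameters.

Fix a cascade with $k\ge1$ components that recognizes $L$. Put $\xi_j=1-e^{2\pi i/p}$ if component $j$ is a counter modulo $p$, and $\xi_j=1$ if it is a flip-flop.

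Call a polynomial *$B$-bounded* if it has integer coefficients and, for every $d$, those of total degree $d$ have absolute sum at most $B^{d+1}$. Write $F[m]$ for the coefficient of $X^m$ in $F$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The next three lemmas are proved in Appendix C.

**Lemma 4.** *There is a network without AUSSM channels or activations, whose constants are integer polynomials in $X_1,\dots,X_k$, that outputs a polynomial $F_w(X)$ on input $w$. For each $T\ge2$ there is an integer $2\le B\le T^{O(1)}$ such that, for all $|w|\le T$:*

1. *$F_w(\xi)=[w\in L]$;*
2. *$F_w^{(j)}:=F_w(\xi_1,\dots,\xi_j,X_{j+1},\dots,X_k)$ is $B$-bounded for $0\le j\le k$;*
3. *$\deg F_w\le B$, and all gates lie in $[0,1]$ when $X\in[0,1/B]^k$.*

**Lemma 5.** *There are $1\le D\le B$ and reals $\lambda_m$ such that, for all $|w|\le T$,*
$$\Big\|\sum_{|m|\le D}\lambda_mF_w[m]-\tfrac12[w\in L]\Big\|\le\tfrac1{20}.$$
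*If all components are counters, one can take $D=O((\log T)^k)$.*

**Lemma 6.** *Let $D\ge1$ and $B\ge2$ be integers, let reals $\lambda_m$ be given for $|m|\le D$, and put $R=(D+1)^{k+1}$. There are $\varepsilon\in(0,1/B]^k$ and $0\le\alpha\le(200B^{R+1})^R$ such that every $B$-bounded $F$ satisfies*
$$\Big\|\alpha F(\varepsilon)-\sum_{|m|\le D}\lambda_mF[m]\Big\|\le\tfrac1{20}.$$

**Theorem 2.** *For every solvable language $L$ there is a fixed architecture with a single AUSSM channel, placed after all Mamba channels, that recognizes $L$ up to length $T$ at precision $T^{O(1)}$, with weights depending on $T$. If $L$ is a $G$-language, precision $(\log T)^{O(1)}$ suffices.*

*Proof.* Run the network of Lemma 4 at $X=\varepsilon$ and call its output $f_t$. Add an AUSSM channel with no additive input and
$$z_0=e^{2\pi i\alpha f_0},\qquad\theta_t=\alpha(f_t-f_{t-1}).$$
Then $z_t=e^{2\pi i\alpha f_t}$. By Lemmas 5 and 6, $\alpha f_t$ is within $1/10$ of $\frac12[w\in L]$ modulo 1. So $-\mathrm{Re}\,z_t$ exceeds $0.8$ on $L$ and is below $-0.8$ off $L$.

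The only large constant is $\alpha$, so precision $O(R^2\log B)$ suffices. This is always $T^{O(1)}$. For a cascade of counters it is $O((\log T)^{2k(k+1)+1})$. ∎

The last rotation cannot be removed. The following elementary complement is proved in Appendix D.

**Proposition 1.** *Let $L$ be regular and not star-free. For each size $S$ and all large $T$, no network of size $S$ with standard activations and no AUSSM channel recognizes $L$ up to length $T$, at any precision.*

## 5 Discussion

For groups, these results show how far the construction of [1] can be improved. At its own precision, one unitary layer per nilpotent factor suffices, and no arrangement of Mamba layers saves another. With polylogarithmically many bits, interleaving is unnecessary.

**Limitations.** The results concern representation and say nothing about training. The constructions use the free wiring of Definition 1 and angles far larger than one turn. We have not reduced them to the parameterization of a particular implementation. Theorem 2 needs the maximum length in advance. The lower bounds assume fixed size and exclude algorithms that exploit rounding itself. For syntactic monoids that are not groups, we do not determine the exact count at logarithmic precision, or whether Theorem 2 needs polynomial precision.

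## Appendix A: Related Work

**Expressivity of SSMs.** The closest results are the construction of [1] and the finite-precision characterization of [5]. Merrill et al. [6] exclude non-solvable groups at logarithmic precision assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. That argument cannot separate solvable groups from one another. Heo et al. [8] relate total depth to the derived length of Lie algebras. Nowak et al. [7] show that the arithmetic itself can supply modular counting, a possibility that Definition 2 excludes. Cooper et al. [9] study layer order in hybrids of attention and SSMs. We know of no earlier work that identifies the Fitting length as the cost in rotations, or that proves a collapse to one rotation.

**The collapse.** Lemma 5 adapts the modulus amplification of Toda, Yao, and Beigel and Tarui [13]. Reading an answer from middle digits, or modulo 1, follows [14, 15]. Those works produce polynomials of growing degree with quasipolynomially many terms. The new point here is that a fixed number of slowly decaying channels already holds all the coefficients needed.

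**The lower bound.** The passage from small entropy growth to approximate invariance comes from random walks on groups [20]. The maximal-volume basis in Lemma 7 is Auerbach's. Lemma 9 uses the discrepancy method [16], the splitting of low-degree polynomials [17], and interleaved products [19]. The cube group in its proof is that of Host and Kra. Nilpotency is known to be the dividing line for the multiparty communication complexity of groups [18].

## Appendix B: Proof of Lemma 3

### B.1 Setup

Suppose such a network exists, with $T$ large in terms of $L$, $S$ and $C$.

Put $\Phi_t=\sum_{s\le t}\theta_s$, which is a Mamba channel with gate 1. The separable form of [1] writes an AUSSM channel as
$$z_t=e^{2\pi i\Phi_t}\Big(z_0+\sum_{s\le t}e^{-2\pi i\Phi_s}(b_s+ib'_s)\Big).$$
So we may replace AUSSM channels by Mamba channels, arithmetic, and *trigonometric nodes* $\cos2\pi\Phi$ and $\sin2\pi\Phi$. Call all other nodes *ordinary*. Each path contains at most $r$ trigonometric nodes. We can therefore list the nodes so that the trigonometric ones form $r$ batches, possibly empty, with the arguments of each batch preceding it.

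Let $\eta=T^{-A}$. Write $x\approx y$ if $|x-y|\le T^\beta\eta$. The exponent $\beta$ may grow from node to node, but it is bounded independently of $A$ and $T$. By Lemma 1 we may also take $T^\beta$ to bound all signals. Fix $A$ so large that $x\approx y$ implies $|x-y|\le T^{-C-1}$.

A quantity is *moderate* if its absolute value is $T^{O(1)}$. This exponent and all other hidden constants may depend on $A$.

**Frames.** A *frame* over a subgroup $K\le G$, with $n$ slots and integer *scale* $H$, consists of a prefix word $\pi$ and *blocks* $\varphi_i(g)$ for $i\le n$ and $g\in K$. The block $\varphi_i(g)$ is a nonempty word of length at most $H$ with image $g$. For $u\in K^j$ with $j\le n$, put
$$w(u)=\pi\,\varphi_1(u_1)\cdots\varphi_j(u_j).$$
We require $|w(u)|\le T$, so $n\le T$. The frame has *exponent* $c$ if $n\ge H^c$.

To *coarsen* a frame, fix the elements in some initial slots and absorb their blocks into $\pi$. Then cut subsequent slots into consecutive groups, which become the new slots, and discard the rest. In each group, choose one filling with product $g$ for each $g$ in a given subgroup of $K$.

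All scales will be at least some $H_0=T^{\Omega(1)}$, chosen in B.5 independently of $A$. Fix a constant $q$ with $(3/H_0)^q\le\eta$.

**Systems.** A *system* on a frame assigns a row vector $V(u)\in\mathbb R^N$ to each $u\in K^{\le n}$ by
$$V(ug)=V(u)M_{|u|+1}(g).$$
Here $N=O(1)$, the matrices $M_i(g)$ are upper unitriangular, the first coordinate of $V(\emptyset)$ is 1, and all entries of $V(\emptyset)$ and $M_i(g)$ are moderate.

Write $M_i=I+Z_i$. Nonzero terms in the expansion of a product of these matrices have fewer than $N$ factors $Z_i$. Hence such products, their inverses, and all $V(u)$ are moderate.

A *form* is a linear functional with moderate coefficients. The system *captures* a signal $s$ if, for every slot $i$, every $g\in K$ and every prefix $o$ of $\varphi_i(g)$, including the empty one, some form $\ell$ satisfies
$$s(w(u)\,o)\approx\ell(V(u))\qquad\text{for all }u\in K^{i-1}.$$

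The following operations keep captured signals captured.

- **(U1)** Replace $V$ by a fixed tensor power, which contains $V$ because its first coordinate is 1. Polynomials in $V$ of bounded degree with moderate coefficients then become forms.
- **(U2)** Append a coordinate $y$ with a moderate initial value and $y(ug)=y(u)+\ell_{|u|+1,g}(V(u))$, for given forms $\ell_{i,g}$.
- **(U3)** Coarsen the frame, multiplying the matrices within each group. Inside a new block, the old vector is the vector at the start of that block times a fixed moderate matrix.
- **(U4)** Round the entries of $V(\emptyset)$ and $M_i(g)$ to multiples of $1/Q$. For a large enough moderate integer $Q$, the forms in use change in value by at most $\eta$. Every term in the expansion of $V(u)$ then has entries in $Q^{-N}\mathbb Z$, so $V$ takes moderately many values. We call such a system *rounded*.

### B.2 Flat windows

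Write $1^j$ for the word of $j$ identity elements.

**Lemma 7.** *Let $V$ be a rounded system with $n\ge m^{22}$ slots, where $m\ge H_0$. For each $i$, let $\mathcal L_i$ be a set of at most $m$ forms. There is a word $v$ with $|v|+m\le n$ such that*
$$|\ell(V(vu))-\ell(V(v1^j))|\le m^{-3}\,|\ell(V(v1^j))|$$
*for all $0\le j\le m$, $u\in K^j$ and $\ell\in\mathcal L_{|v|+j}$.*

*Proof.* Let $g_1,g_2,\dots$ be independent and uniform in $K$, and put $W_i=V(g_1\cdots g_i)$. The matrices are invertible, so
$$I(g_i;W_i)=\mathrm{Ent}(W_i)-\mathrm{Ent}(W_{i-1}).$$
These mutual informations sum to $O(\log T)$, because $V$ is rounded. Hence in some window $i_0<i\le i_0+m$, each is $O(m\log T/n)$.

By Pinsker's inequality, for each $i$ in the window and each $g$, the laws of $W_{i-1}M_i(g)$ and $W_i$ are within $O(\sqrt{m\log T/n})$ in total variation. Put $W=W_{i_0}$, and let $M(u)$ be the product of the matrices along $u$, starting from slot $i_0+1$. By the triangle inequality, for any $u,u'\in K^j$ with $j\le m$, the laws of $WM(u)$ and $WM(u')$ are within
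$$O\big(m\sqrt{m\log T/n}\big)\le m^{-9}.$$

Fix $j$, $u$ and $\ell$. Put $Y=WM(1^j)$, $U=M(1^j)^{-1}M(u)$ and $\rho=m^{-3}/N^2$. The laws of $Y$ and $YU^k$ are within $km^{-9}$. Call a vector $y$ *bad* if $|\ell(yU)-\ell(y)|>\rho|\ell(y)|$.

Since $U$ is unitriangular, $p(k)=\ell(yU^k)$ is a polynomial in $k$ of degree below $N$. If $p=0$, no $yU^k$ is bad. Otherwise, when $k$ is at distance at least $2N/\rho$ from every complex root $z$ of $p$,
$$\Big|\frac{p(k+1)}{p(k)}-1\Big|=\Big|\prod_z\Big(1+\frac1{k-z}\Big)-1\Big|\le e^{\rho/2}-1\le\rho.$$
So for each $y$, the vector $yU^k$ is bad for only $O(m^3)$ integers $k$. Averaging over $0\le k<m^6$ gives
$$\Pr[Y\text{ is bad}]\le O(m^3)/m^6+m^6m^{-9}=O(m^{-3}).$$

It remains to treat all $u$ at once. For each $j$, consider the differences $M(u)-M(1^j)$ with $u\in K^j$. Among them choose a basis of their span with maximal volume. It has at most $N^2$ elements. By Cramer's rule, every difference is a combination of these with coefficients in $[-1,1]$.

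There are $O(m^2)$ choices of $j$, $\ell$ and a basis element. By a union bound, some value $W=V(v)$ avoids all the corresponding bad events. Linearity gives the claim for every $u$, with factor $N^2\rho=m^{-3}$. ∎

### B.3 Ordinary nodes preserve the group

For an integer $c\ge1$, put $c^*=22(c+1)(2c+4)$.

**Lemma 8.** *Suppose a system on a frame over $K$ of exponent $c^*$ captures all signals preceding a sum, product, activation, delay or Mamba channel. Then a system on some coarsening over $K$, of exponent $c$ and no smaller scale, captures these signals and the new one.*

*Proof.* Sums and products follow from (U1). For the other nodes, round the system and put $m=H^{(c+1)(2c+4)}$. A signal uses at most $|K|(H+1)\le m$ forms per slot, so Lemma 7 applies to them.

**Activations.** Apply Lemma 7 to the forms of the argument. Fix $v$ and keep the next $m$ slots. Each form now stays within $m^{-3}|\bar s|$ of a constant $\bar s$.

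If $|\bar s|\le\eta$, the new signal is $\approx\chi(0)$. Otherwise $\chi$ is holomorphic and $O(1+|\bar s|)$ on the disc of radius $|\bar s|/2$ about $\bar s$. By Cauchy's estimates, its Taylor polynomial of degree $q$ has moderate coefficients and error at most
$$O(1+|\bar s|)\sum_{k>q}(2m^{-3})^k\le O(1+|\bar s|)\,\eta.$$
Since $\chi$ is Lipschitz, the new signal is $\approx$ this polynomial evaluated at the form. Apply (U1).

**Mamba channels and delays.** Treat a delay as a channel with $a_t=0$ and $b_t=s_{t-1}$. At every letter of a block, both $a_t$ and $b_t$ are then $\approx$ forms. For a delay this uses the empty prefix in the definition of capture.

Apply Lemma 7 to the forms of the gate. Fix $v$ and keep the next $m$ slots. Each gate form is now $\bar a+d$. Here $\bar a\in[0,1]$ is the true gate when the preceding kept slots hold identities, and $d$ is a form with $|d|\le3m^{-3}$ on all inputs of the frame. The constant $\bar a$ depends only on the slot, its element and the position in its block.

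Consider a stretch of letters that starts at a slot boundary, with the elements of its slots prescribed. It acts on the channel by $x\mapsto\Gamma x+\Delta$. The multiplier $\Gamma$ is a product of gates, and $\Delta$ is a sum of inputs times products of gates.

Substituting forms for the gates and inputs preserves $\approx$, as in Lemma 1. Expand each product in the $d$'s and drop terms with more than $q$ of them. There are at most $mH\le m^2$ letters, so each product changes by at most $\sum_{k>q}(3/m)^k\le\eta$. We obtain:

> $(\star)$ Both $\Gamma$ and $\Delta$ are $\approx$ polynomials of degree at most $q+1$, with moderate coefficients, in the value of $V$ at the start of the stretch. If the stretch ends at a slot boundary, the same holds for the value of $V$ at its end.

The second sentence follows by inverting the fixed matrix of the stretch.

By $(\star)$ and (U1), it suffices to find a coarsening on which $x$ is $\approx$ a form at every slot boundary.

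Let $\gamma_i(g)$ be the product of the constants $\bar a$ over $\varphi_i(g)$. The true multiplier of this block is always within $4Hm^{-3}\le m^{-2}$ of $\gamma_i(g)$. Call slot $i$ *leaky* if $\gamma_i(g)<1-H^{-c-1}$ for some $g$.

*Case 1: some $H^c$ consecutive slots contain no leaky slot.* Fix the earlier slots and keep these. At their boundaries,
$$x(ug)=(1+E_{i,g}(u))\,x(u)+\Delta_{i,g}(u),\qquad i=|u|+1.$$
Replace $E$ and $\Delta$ by their polynomials from $(\star)$. Then $|E|\le2H^{-c-1}$. Since $(1+2H^{-c-1})^{H^c}\le2$, the new solution is $\approx x$. It equals $\sum_ky_k$, where
$$y_0(u)=x(\emptyset)+\sum_{i\le|u|}\Delta_{i,u_i}(u_{<i}),\qquad y_{k+1}(u)=\sum_{i\le|u|}E_{i,u_i}(u_{<i})\,y_k(u_{<i}).$$
We have $\max|y_{k+1}|\le(2/H)\max|y_k|$, so $x\approx y_0+\dots+y_q$. Append $y_0,\dots,y_q$ to the system in turn, using (U1) and (U2).

*Case 2: every $H^c$ consecutive slots contain a leaky slot.* Any $J=H^{2c+2}$ consecutive slots then contain at least $H^{c+2}$ leaky ones. Fill each leaky slot with an element witnessing the leak, and the others with identities. Whatever precedes this filling, its multiplier is at most
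$$(1-\tfrac12H^{-c-1})^{H^{c+2}}\le e^{-H/2}\le\eta.$$

Cut the slots into groups of $J+1$. In each group, fill the last $J$ slots in this way, and choose the first element to give any desired product $g\in K$. This is a coarsening of scale $H'=H^{2c+4}$. It has at least $(H')^c$ slots because $m=(H')^{c+1}$.

At its first boundary $x$ is a constant. At each later boundary, $x$ is $\approx$ the term $\Delta$ of the fixed filling just read. By $(\star)$, this is $\approx$ a polynomial in the current value of $V$. Apply (U1). ∎

### B.4 A batch of rotations costs one nilpotent quotient

**Lemma 9.** *Suppose a system on a frame over $K$ of exponent $c^*$ captures all signals preceding a trigonometric batch. Then a system on some coarsening over $K_\infty$, of exponent $c$, with the same prefix and no smaller scale, captures these signals and the batch.*

*Proof.* Round the system. We find a coarsening on which $V(u)$ depends only on $|u|$. Every captured signal is then $\approx$ a constant at each position of each block. The same holds for the trigonometric nodes, which are Lipschitz, and this proves the lemma.

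We construct the groups of slots from left to right. Suppose $V$ has a fixed value at the start of a group, and fill its first $N\lfloor H/N\rfloor$ slots with a uniformly random word $u$. Divide these slots into $N$ classes by their index modulo $N$.

Each term in the expansion of the resulting vector involves fewer than $N$ slots, so it misses some class. The vector is therefore a sum $V^1+\dots+V^N$, where $V^l$ ignores class $l$ and takes moderately many values. Fix the most likely joint value of the summands. This gives an event $\mathcal E=\bigcap_l\mathcal E_l$ of probability $T^{-O(1)}$ on which $V$ is constant, with $\mathcal E_l$ ignoring class $l$.

Write $\Pi u\in K$ for the product of $u$. For $g\in K$, let
$$f=\mathbf 1_{\{g\}}-|K_\infty|^{-1}\mathbf 1_{K_\infty g}.$$
This function sums to zero on every coset of $K_\infty$. Applying Cauchy–Schwarz once per class gives the standard inequality [16]
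$$\big|\mathbb E\,\mathbf 1_{\mathcal E}f(\Pi u)\big|^{2^N}\le\mathbb E\prod_{\omega\in\{0,1\}^N}f(\Pi u^\omega).\tag{1}$$
Here each class is sampled twice independently, and $u^\omega$ uses sample $\omega_l$ in class $l$.

The tuple $(\Pi u^\omega)_\omega$ is a product of $\lfloor H/N\rfloor$ independent copies of
$$(x_{1,\omega_1}x_{2,\omega_2}\cdots x_{N,\omega_N})_\omega\in K^{2^N},$$
where all $x_{l,0},x_{l,1}$ are independent and uniform in $K$. The support contains the identity. So this walk converges exponentially fast to the uniform law on the subgroup $\mathcal K$ generated by the support, at a rate depending only on $K$ and $N$.

For each $l$ and $x_l\in K$, the group $\mathcal K$ contains the tuple equal to $x_l$ where $\omega_l=1$ and to the identity elsewhere. The iterated commutator of these $N$ tuples equals $[x_1,\dots,x_N]$ at $\omega=(1,\dots,1)$ and the identity elsewhere. Such commutators generate the $N$-th term of the lower central series, which contains $K_\infty$.

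Thus $\mathcal K$ contains a copy of $K_\infty$ supported on one coordinate. Averaging over this copy shows that the product in (1) has mean zero on $\mathcal K$. It follows that
$$|\mathbb E\,\mathbf 1_{\mathcal E}f(\Pi u)|\le e^{-\Omega(H)}.$$

Choose a coset $K_\infty\kappa$ that contains $\Pi u$ on at least a $1/|K|$ fraction of $\mathcal E$. For every $g\in K_\infty$,
$$\Pr[\mathcal E\text{ and }\Pi u=g\kappa]\ge\Pr[\mathcal E]/|K|^2-e^{-\Omega(H)}>0,$$
because $H=T^{\Omega(1)}$. Choose such a word for each $g$, and put $\kappa^{-1}$ in the next slot. These fillings have products $g$ and all lead to the same vector.

Each group uses at most $H+1$ slots. So we may take the new scale to be $H^3$, and there is room for $H^{3c}$ groups. ∎

### B.5 Completing the proof

Since $G$ is the syntactic monoid and $G_r\ne1$, the quotient $G/G_r$ does not recognize $L$. So some coset $g_0G_r$ contains the images of both accepted and rejected words.

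We make one step for each ordinary node other than constants and letter indicators, and one for each batch. Let $s$ be the number of steps, which is bounded. Define
$$c_s=44,\qquad c_{i-1}=(c_i+1)^*,\qquad H_0=\lfloor T^{1/(c_0+1)}\rfloor.$$

Start with a frame over $G$ of scale $H_0$ with $H_0^{c_0}$ slots. Take its blocks and prefix of bounded length, with the prefix having image $g_0$. Make them all end in the same letter $\sigma$, by appending $\sigma^{|G|}$. The system $V=(1)$ then captures the constants and letter indicators.

Apply Lemma 8 or 9 at step $i$, with $c=c_i+1$. Lemma 8 multiplies the image of the prefix by an element of the current subgroup. Fix one further slot to cancel this element. The frame then has exponent $c_i$, and its prefix again has image $g_0$.

We end with a frame over $G_r$ of exponent 44 on which the output is captured. Round the system and apply Lemma 7, with $m=H^2$, to the output's forms at slot boundaries. The form approximating the output on $w(vg)$ has the same sign for all $g\in G_r$. The approximation error is smaller than the margin $T^{-C}$, so these words are all accepted or all rejected. Their images cover $g_0G_r$, a contradiction. ∎

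## Appendix C: Proofs for the Collapse

### C.1 Proof of Lemma 4

For each component we build signals that become the indicators of its states at $X=\xi$. The *controls* of a component are the Boolean functions that specify its update. Write them as integer polynomials in the letter indicators and the delayed indicator signals of earlier components.

**Flip-flops.** Let the control $r_t$ indicate an overwrite, and let $s_t$ indicate an overwrite with 1. If this is component $j$, use
$$x_t=(1-X_jr_t^2)\,x_{t-1}+s_t,$$
starting from its initial bit. At $X=\xi$, the state indicators are $x_t$ and $1-x_t$.

**Counters.** Let component $j$ count modulo $p$, starting from 0. For $1\le n<p$, let the control $y_{n,t}$ indicate that the increment is $n$. Put $\gamma=1-X_j$ and $[n]_z=1+z+\dots+z^{n-1}$.

For $0\le r<p$ and $1\le l<p$, use a channel with $x^{r,l}_0=[p-r]_{\gamma^l}$ and
$$x^{r,l}_t=\Big(1-\sum_ny_{n,t}^2(1-\gamma^{ln})\Big)x^{r,l}_{t-1}+\sum_ny_{n,t}[n]_{\gamma^l}.$$
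Suppose the controls have their intended values, and let $c_t$ be the integer sum of the increments. The identity $[c+n]_z=z^n[c]_z+[n]_z$ gives $x^{r,l}_t=[c_t+p-r]_{\gamma^l}$.

At $X_j=\xi_j$ we have $\gamma=\zeta:=e^{2\pi i/p}$, and
$$\prod_{l=1}^{p-1}[c]_{\zeta^l}=\prod_{l=1}^{p-1}\frac{1-\zeta^{lc}}{1-\zeta^l}=\begin{cases}0&p\mid c,\\1&p\nmid c.\end{cases}$$
So we take $1-\prod_lx^{r,l}_t$ as the indicator signal of state $r$.

Let the output be an integer polynomial in the indicator signals that expresses acceptance. Induction over the components gives part 1.

Setting $X_1,\dots,X_j$ to $\xi_1,\dots,\xi_j$ makes the indicator signals of the first $j$ components equal to 0 or 1. The rest of the network sees those components only through these signals. Hence $F_w^{(j)}$ has integer coefficients.

To bound them, let $X_{j+1},\dots,X_k$ range over complex discs of radius $\rho\le1$ about 0. Suppose the controls of a later component are at most $T^c$. Its gates are then within $O(\rho T^{2c})$ of 1, which is at most $1/T$ for small enough $\rho$. Its states are then $O(T^{c+1})$.

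The exponents obtained in this way do not depend on $\rho$. So there is an integer $C$ such that, for $\rho=T^{-C}$ and every $j$, these gate bounds hold and $|F_w^{(j)}|\le T^C$. By Cauchy's estimates, each coefficient of degree $d$ is at most $T^{C(d+1)}$. There are at most $k^d$ of them, so part 2 holds for any $B\ge kT^C$.

For real $X\in[0,T^{-C}]^k$, each gate has the form 1 minus a nonnegative quantity, and so lies in $[1-1/T,1]$. Each component multiplies the degree bound by $O(T)$, so $\deg F_w=T^{O(1)}$. Enlarging $B$ gives part 3. ∎

### C.2 Proof of Lemma 5

In general, take $D=B$ and $\lambda_m=\frac12\mathrm{Re}\,\xi^m$. The sum then equals $\frac12F_w(\xi)$ exactly.

Now suppose all components are counters, and put $\delta=1/(20k)$. For $j=k,\dots,0$ we construct a linear functional $\Lambda_j$ on polynomials in $X_{j+1},\dots,X_k$. It uses only coefficients of degree at most $D_j$ and satisfies
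$$\|\Lambda_j(F_w^{(j)})-\tfrac12[w\in L]\|\le(k-j)\delta\qquad(|w|\le T).$$
Start with $\Lambda_k(c)=c/2$ and $D_k=0$.

Given $\Lambda_j(F)=\sum_{|m|\le D_j}\lambda_mF[m]$, let $p$ be the prime of component $j$. Take the least $e$ with $p^e\ge2B^{D_j+1}/\delta$. Choose integers $a_m$ with $|\lambda_m-a_m/p^e|\le p^{-e}$. Since $F_w^{(j)}$ is $B$-bounded, replacing each $\lambda_m$ by $a_m/p^e$ changes $\Lambda_j(F_w^{(j)})$ by at most $\delta$.

Write $F_w^{(j-1)}=\sum_{n,m}c_{n,m}X_j^nX^m$, with integers $c_{n,m}$. Then $F_w^{(j)}[m]=\sum_nc_{n,m}\xi_j^n$.

Let $\zeta=e^{2\pi i/p}$, and let $\tau:\mathbb Z[\zeta]\to\mathbb Z$ extract the coordinate of 1 in the basis $1,\zeta,\dots,\zeta^{p-2}$. Since $F_w^{(j)}[m]$ is an integer,
$$F_w^{(j)}[m]=\sum_nc_{n,m}\,\tau(\xi_j^n).$$
The binomial theorem gives $\xi_j^p=(1-\zeta)^p\in p\,\mathbb Z[\zeta]$. So $p^e$ divides $\tau(\xi_j^n)$ whenever $n\ge pe$. Therefore
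$$\sum_{|m|\le D_j}\frac{a_m}{p^e}F_w^{(j)}[m]\equiv\sum_{|m|\le D_j}\ \sum_{n<pe}\frac{a_m\tau(\xi_j^n)}{p^e}\,c_{n,m}\pmod1.$$
The right side defines $\Lambda_{j-1}$, independently of $w$, with
$$D_{j-1}=D_j+pe=O((D_j+1)\log T).$$
Thus $D_0=O((\log T)^k)$. Use $\Lambda_0$ if $D_0\le B$, and the general choice otherwise. ∎

### C.3 Proof of Lemma 6

Put $E=(D+1)^k$, $e_j=E+(D+1)^{j-1}$ and $\nu(m)=\sum_je_jm_j$.

If $|m|\le D$, then $\nu(m)\bmod E$ has the $m_j$ as its digits in base $D+1$, and $\nu(m)<E(D+1)=R$. If $|m|>D$, then $\nu(m)\ge R$. So the integer polynomial
$$f(Y)=F(Y^{e_1},\dots,Y^{e_k})=\sum_nf_nY^n$$
satisfies $f_{\nu(m)}=F[m]$ for $|m|\le D$. It also satisfies $|f_n|\le2B^{n+1}$ for all $n$.

Let $Q=200B^{R+1}$. Choose integers $0\le a_m<Q$ with $\|\lambda_m-a_m/Q\|\le1/Q$, and set
$$\varepsilon_j=Q^{-e_j},\qquad\alpha=\sum_{|m|\le D}a_mQ^{\nu(m)-1}\le Q^R.$$
Then $F(\varepsilon)=f(1/Q)$. Fix $m$, write $\nu=\nu(m)$, and expand $a_mQ^{\nu-1}f(1/Q)$.

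- The terms with $n<\nu$ are integers.
- The term with $n=\nu$ is $a_mF[m]/Q$. Modulo 1, it is within $2B^{\nu+1}/Q$ of $\lambda_mF[m]$.
- The terms with $n>\nu$ have absolute sum at most $\sum_{n>\nu}2B^{n+1}Q^{\nu-n}\le4B^{\nu+2}/Q$.

The values $\nu(m)$ are distinct and below $R$. So the total error is at most
$$\sum_{\nu<R}5B^{\nu+2}/Q\le10B^{R+1}/Q=1/20.\qquad∎$$

## Appendix D: Proof of Proposition 1

There are finitely many wirings of size $S$, so fix one. Take as its state the list of all constants, followed by the current values of all nodes in order. Replace each gate $a$ by $\max(a,0)$, which changes no valid run.

Reading a fixed word then applies a triangular map $F$ of the form
$$x_j\mapsto a_j(x_{<j})\,x_j+b_j(x_{<j}),\qquad a_j\ge0.$$
With standard activations, the functions $a_j,b_j$ are definable in the real exponential field, which is o-minimal [21].

We claim that, for every definable set $Z$, membership of $F^k(x)$ in $Z$ changes a bounded number of times as $k$ grows, uniformly in $x$. Use induction on the number $j$ of coordinates, the case $j=0$ being trivial.

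By cell decomposition [22], membership in $Z$ is determined by finitely many definable conditions on $x_{<j}$ and by the signs of $y=x_j-\psi(x_{<j})$ for finitely many definable $\psi$. Along an orbit,
$$y_{k+1}=a_jy_k+c,\qquad c=a_j\psi+b_j-\psi\circ F_{<j},$$
where $a_j$ and $c$ are evaluated at the current lower coordinates. By induction, their signs change boundedly often. While those signs are constant, the sign of $y_k$ changes at most twice, since $a_j\ge0$. This proves the claim.

If $L$ is not star-free, Schützenberger's theorem [11] gives words $u,w,v$ such that membership of $uw^kv$ in $L$ changes infinitely often with $k$. Apply the claim to the map of $w$, with $Z$ the set of states from which $v$ leads to acceptance. The bound is independent of the constants, because they are part of the state. So the network fails once $T$ is large. ∎
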